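\documentclass[12pt,twoside,reqno]{amsart}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sharp complexity of a modified PRP-type method]
{Sharp complexity bounds for a modified Polak-Ribi\`{e}re-Polyak type conjugate gradient method: one objective versus two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
In this paper, we determine how many iterations the modified Polak-Ribi\`{e}re-Polyak type method of Bai, Chen and Liu can need to reach an $\varepsilon$-critical point of a nonconvex multiobjective problem. The objectives are bounded below and have globally Lipschitz gradients, and the worst case is taken over all stepsizes that the line search conditions allow. For a method parameter $\mu>2$, small $\varepsilon$ and standard Wolfe steps, the answer is of order $(1-2/\mu)^{-5/6}\varepsilon^{-2}$ for one objective and $(1-2/\mu)^{-2}\varepsilon^{-2}$ for two or more. For strong Wolfe steps, the exponents $5/6$ and $2$ become $1/2$ and $1$. At the endpoint $\mu=2$, with strong Wolfe steps and for as long as the directions are descent directions, the worst case is $\Theta(\varepsilon^{-4})$ for one objective but $\exp(\Theta(\varepsilon^{-2}))$ for two. All lower bounds are attained by smooth functions of two variables. For the Armijo strategy of the method, an $O(\varepsilon^{-2})$ bound holds uniformly in $\mu$. The exponential lower bound also applies to the vector Fletcher-Reeves, conjugate descent and Dai-Yuan methods.

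\noindent{\bf Keywords.}
Vector optimization; Conjugate gradient method; Line search strategy; Worst-case complexity; Lower bound}

\section{Introduction}

We begin with the minimization of one smooth function $f:\R^n\to\R$. A nonlinear conjugate gradient method moves from $x^k$ along $d^k=-\nabla f(x^k)+\beta_kd^{k-1}$, and the classical theory \cite{AlBaali,GN,Powell84} asks which parameters $\beta_k$ guarantee $\liminf_k\Vert\nabla f(x^k)\Vert=0$. Less is known about the number of iterations needed to reach $\Vert\nabla f(x^k)\Vert<\varepsilon$. For steepest descent it is $O(\varepsilon^{-2})$, and the exponent is sharp \cite{CGT}. Bounds for conjugate gradient methods have been obtained by adding restarts \cite{CR} or by assuming strong convexity \cite{DFST}.

Our subject is the vector optimization problem
\begin{equation}\label{vop}
\text{minimize}_K\quad F(x),\quad x\in\R^n,
\end{equation}
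in which the values of $F:\R^n\to\R^m$ are ordered by a cone $K$. Here the negative gradient is replaced by the steepest descent direction $v(x)$, and the directional derivative by a function $h(x,d)$. Both are recalled in Section 2. Lucambio P\'erez and Prudente \cite{LP18} introduced the iteration
\begin{equation}\label{cg}
x^{k+1}=x^k+\alpha_kd^k,\qquad
d^k=\begin{cases}v^k,&\text{if }k=0,\\ v^k+\beta_kd^{k-1},&\text{if }k\ge1,\end{cases}
\end{equation}
where $v^k=v(x^k)$. Their parameters include
\begin{equation*}
\begin{aligned}
&\text{Fletcher-Reeves (FR)}:\quad \beta_k=\Vert v^k\Vert^2/\Vert v^{k-1}\Vert^2;\\
&\text{Conjugate descent (CD)}:\quad \beta_k=-\Vert v^k\Vert^2/h(x^{k-1},d^{k-1});\\
&\text{Dai-Yuan (DY)}:\quad \beta_k=\Vert v^k\Vert^2/\big(h(x^k,d^{k-1})-h(x^{k-1},d^{k-1})\big);\\
&\text{Polak-Ribi\`ere-Polyak (PRP)}:\quad \beta_k=\big(\Vert v^k\Vert^2+h(x^{k-1},v^k)\big)/\Vert v^{k-1}\Vert^2.
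\end{aligned}
\end{equation*}
Motivated by the scalar method of \cite{HZC}, Bai, Chen and Liu \cite{BCL} proposed a modified PRP-type parameter which depends on a constant $\mu>2$. They obtained sufficient descent with the constant
\[
\eta:=1-\frac2\mu,
\]
and $\liminf_k\Vert v^k\Vert=0$ under the standard Wolfe line search and under an Armijo line search. Their theorems give no rate. They are the same for both line searches and for any number of objectives.

The closest later work is \cite{LP26}. There, Lucambio P\'erez and Prudente prove global convergence for $0\le\beta_k\le\beta_k^{FR}$ under suitable descent and Wolfe-type conditions, and for DY under the strong Wolfe conditions. The first class contains the parameter of \cite{BCL} even when $\mu=2$. They also show that FR and DY can fail on biobjective problems under the standard Wolfe conditions. As for complexity, multiobjective steepest descent keeps the scalar bound $O(\varepsilon^{-2})$ \cite{FVV}, and scalar lower bounds have been transferred to several objectives in \cite{Sampaio}. One might therefore expect the number of objectives to have no effect on the complexity of the method of \cite{BCL}.

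We show that it has a large effect. Suppose that every objective has an $L$-Lipschitz gradient on $\R^n$ and starts within $\Delta$ of its infimum, and put $T=L\Delta/\varepsilon^2$. For $T$ above an absolute constant and every $\mu\ge2$, the largest possible number of iterations before $\Vert v^k\Vert<\varepsilon$ has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & one objective & two or more objectives\\ \hline
standard Wolfe & $T\min\{\eta^{-5/6},(T/\eta)^{1/2},T^2\}$ & $T/\eta^2$\\
strong Wolfe & $T\min\{\eta^{-1/2},T\}$ & $\min\{T/\eta,\exp(\Theta(T))\}$
\end{tabular}
\end{center}
The hidden constants depend only on the two Wolfe parameters, and $1/0=\infty$. The worst case ranges over all admissible stepsizes, and no bound on the level sets is imposed. For $\mu=2$, where descent is not automatic, we count iterations only while the directions are descent directions.

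Thus the Wolfe theorem of \cite{BCL} can be improved to the bound $O(T/\eta^2)$ and no further. A second objective changes the order of the bound as $\mu$ approaches $2$. At $\mu=2$ with strong Wolfe steps, it turns a polynomial bound into an exponential one. The Armijo strategy behaves differently: it needs $O((1+L^2)\Delta/\varepsilon^2)$ iterations uniformly in $\mu$, and the factor $L^2$ cannot be lowered in such a uniform bound.

Our results also quantify those of \cite{LP26}. Read quantitatively, the proof of \cite[Theorem 4.3]{LP26} gives a bound that is doubly exponential in $T$. For exact steps and a fixed number $m\ge2$ of objectives, we show that the worst case of FR is $\exp(\Theta(T))$. The same holds for the hybrid PRP-FR parameter of \cite{HS,TS}, which needs only $O(T^2)$ exact steps when $m=1$.

The remaining sections are arranged as follows. Section 2 fixes the notation and assumptions. Section 3 states the method and its basic properties. Upper bounds are proved in Section 4 and matching lower bounds in Section 5. Section 6 treats the FR and hybrid parameters, and Section 7 concludes.

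\section{Preliminaries}

Let $K\subset\R^m$ be a closed, convex and pointed cone with nonempty interior, and write $y\preceq_Ky'$ if $y'-y\in K$. Fix a compact set $C$ of unit vectors such that $\operatorname{cone}(\operatorname{conv}(C))$ is the positive polar cone of $K$. Fix also $e\in\operatorname{int}(K)$ with $\ip{w}{e}\le1$ for all $w\in C$. For continuously differentiable $F$ with Jacobian $JF$, define, as in \cite{DS},
\[
h(x,d)=\max_{w\in C}\ip{JF(x)d}{w},\qquad
v(x)=\mathop{\arg\min}_{d\in\R^n}\Big\{h(x,d)+\frac12\Vert d\Vert^2\Big\}.
\]
We call $d$ a \emph{$K$-descent direction} at $x$ if $h(x,d)<0$. The point $x$ is $K$-Pareto critical if and only if $v(x)=0$, and we call it \emph{$\varepsilon$-critical} if $\Vert v(x)\Vert<\varepsilon$.

By a problem \emph{with $m$ objectives} we mean that $F=(f_1,\dots,f_m)$, $K=\R^m_+$, $C$ is the canonical basis and $e=(1,\dots,1)^\top$. Then $h(x,d)=\max_i\ip{\nabla f_i(x)}{d}$, and $-v(x)$ is the element of least norm in the convex hull of the gradients \cite{DS,FS}.

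The following assumptions are in force throughout, with $L,\Delta>0$.

\begin{assumption}\label{A1}
For every $w\in C$, the gradient of $\ip{w}{F(\cdot)}$ is $L$-Lipschitz on $\R^n$.
\end{assumption}

\begin{assumption}\label{A2}
$F(x^0)-\Delta e\preceq_KF(x)$ for all $x\in\R^n$.
\end{assumption}

For problems with $m$ objectives, these imply Assumptions 1 and 2 of \cite{BCL}. All our examples therefore belong to the problem class of that paper.

\begin{lemma}\label{basic}
The function $h(x,\cdot)$ is sublinear, $h(x,v(x))=-\Vert v(x)\Vert^2$, and
\begin{equation}\label{lip}
|h(x,d)-h(y,d)|\le L\Vert x-y\Vert\,\Vert d\Vert.
\end{equation}
\end{lemma}
\begin{proof}
The first and last claims hold because $h(x,\cdot)$ is a maximum of linear functions, each of which satisfies \eqref{lip}. The second holds because $t=1$ minimizes $th(x,v(x))+t^2\Vert v(x)\Vert^2/2$ over $t>0$.
\end{proof}

\begin{lemma}\label{geom}
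If $0\le a\le1$, $j\ge1$ and $S=\sum_{i=0}^{j-1}a^i$, then $1/S\le1-a+1/j$.
\end{lemma}
\begin{proof}
We have $1-(1-a)S=a^j\le S/j$.
\end{proof}

\section{The modified PRP-type conjugate gradient method and its properties}

We state the method of \cite{BCL}, allowing also the endpoint $\mu=2$.

\begin{algorithm}\label{alg}
{\bf [modified PRP-type conjugate gradient method]}
\begin{enumerate}
\item[{\rm Step 1.}] Take $x^0\in\R^n$ and $\mu\ge2$, and let $k=0$.
\item[{\rm Step 2.}] Compute $v^k=v(x^k)$. Stop if $v^k=0$.
\item[{\rm Step 3.}] Define $d^k$ by \eqref{cg}, where $\gamma_k=h(x^{k-1},v^k)$ and
\begin{equation}\label{beta}
\beta_k=\frac{-h(x^k,v^k)\,(|\gamma_k|+\gamma_k)}
{\mu\,|\gamma_k|\max\{|h(x^k,d^{k-1})|,\,-h(x^{k-1},v^{k-1})\}}.
\end{equation}
\item[{\rm Step 4.}] Find $\alpha_k>0$ by a line search, put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one and go to Step 2.
\end{enumerate}
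\end{algorithm}

\begin{remark}
\begin{enumerate}
\item[(i)] Formula \eqref{beta} is undefined when $\gamma_k=0$, and we then put $\beta_k=0$. This case does not occur in our examples.
\item[(ii)] Our results for one objective concern \eqref{beta} with $m=1$. The scalar formula displayed in \cite[Remark 3.1]{BCL} is a different parameter.
\end{enumerate}
\end{remark}

\subsection*{Wolfe line searches}
Let $0<\rho<\sigma<1$. The \emph{standard Wolfe conditions} are
\begin{subequations}
\begin{align}
F(x^{k+1})&\preceq_KF(x^k)+\rho\alpha_kh(x^k,d^k)e,\label{W1}\\
h(x^{k+1},d^k)&\ge\sigma h(x^k,d^k).\label{W2}
\end{align}
\end{subequations}
The \emph{strong Wolfe conditions} are \eqref{W1} and $|h(x^{k+1},d^k)|\le\sigma|h(x^k,d^k)|$. We call a step \emph{exact} if \eqref{W1} holds and $h(x^{k+1},d^k)=0$. This is a first-order condition and does not require global minimization along the line. An exact step is a strong Wolfe step for every $\sigma$.

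\subsection*{Armijo line search}
Let $\rho,\delta\in(0,1)$ and $\tau_k=-h(x^k,d^k)/\Vert d^k\Vert^2$. The stepsize is the largest of $\tau_k,\delta\tau_k,\delta^2\tau_k,\dots$ that satisfies \eqref{W1}.

\medskip
An \emph{$\varepsilon$-run of length $N$} is a sequence $x^0,\dots,x^N$ generated by \eqref{cg}, with stepsizes admissible for the line search under discussion, in which $d^0,\dots,d^{N-1}$ are $K$-descent directions and no iterate is $\varepsilon$-critical. Infinite runs are defined in the same way. The parameter is \eqref{beta} unless another one is named.

Put $q=2/\mu=1-\eta$. Along a run we write
\begin{align*}
G_k&=\Vert v^k\Vert,& D_k&=d^k/G_k^2,& t_k&=\Vert D_k\Vert,\\
r_k&=-h(x^k,D_k),& p_k&=h(x^k,D_{k-1}),& q_k&=\beta_k/\beta_k^{FR},\\
u_k&=D_k/t_k,& \nu_k&=r_k/t_k,& s_k&=\Vert x^{k+1}-x^k\Vert,
\end{align*}
with $D_{-1}=0$ and $t_{-1}=p_0=q_0=0$. So step $k$ has unit direction $u_k$, length $s_k$ and initial slope $-\nu_k$. The scaling $D_k$ is the usual one in the analysis of FR \cite{AlBaali,Powell84}. It turns \eqref{cg} into
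\begin{equation}\label{rec}
D_k=\frac{v^k}{G_k^2}+q_kD_{k-1}.
\end{equation}
The standard, strong and exact curvature conditions become, respectively,
\begin{equation}\label{curv}
p_{k+1}\ge-\sigma r_k,\qquad |p_{k+1}|\le\sigma r_k,\qquad p_{k+1}=0.
\end{equation}

\begin{lemma}\label{general}
In a run of length $N$ with arbitrary parameters $\beta_k\ge0$, the following statements hold for $0\le k<N$.
\begin{enumerate}
\item[\rm(i)] $r_k\ge1-q_kp_k$ and $|t_k-q_kt_{k-1}|\le1/G_k$.
\item[\rm(ii)] For one objective, $r_k=1-q_kp_k$ and
\begin{equation}\label{ident}
t_k^2=q_k^2t_{k-1}^2+\frac{2r_k-1}{G_k^2}.
\end{equation}
\item[\rm(iii)] $Ls_k\ge(1-\sigma)\nu_k$ for a standard Wolfe step, and $Ls_k\ge\nu_k$ for an exact step.
\item[\rm(iv)] $\sum_{j<N}s_j\nu_j\le\Delta/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) follows from \eqref{rec} and Lemma \ref{basic}. For one objective, $h(x^k,d)=-\ip{v^k}{d}$, which gives $r_k=1-q_kp_k$. Taking squared norms in \eqref{rec} then gives \eqref{ident}. Item (iii) follows from $h(x^{k+1},u_k)-h(x^k,u_k)\le Ls_k$. Finally, \eqref{W1} says that $F(x^{j+1})\preceq_KF(x^j)-\rho s_j\nu_je$. Summing and using Assumption \ref{A2} gives $(\Delta-\rho\sum_js_j\nu_j)e\in K$, which proves (iv).
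\end{proof}

The next result shows that \eqref{beta} is a damped FR parameter which is switched off after every short step. The latter is a strong form of Property $(*)$ of Gilbert and Nocedal \cite{GN}. The inequality $r_k\ge\eta$ is \cite[Proposition 3.3]{BCL}.

\begin{proposition}\label{gate}
For Algorithm \ref{alg} and $k\ge1$,
\begin{equation}\label{qk}
q_k=\begin{cases}q/\max\{1,|p_k|\},&\text{if }\gamma_k>0,\\0,&\text{if }\gamma_k\le0.\end{cases}
\end{equation}
In particular, $r_k\ge\eta$. If $q_k>0$, then $Ls_{k-1}\ge G_k$, and for one objective also $Ls_{k-1}\ge G_{k-1}$.
\end{proposition}
\begin{proof}
Substituting $h(x^j,v^j)=-G_j^2$ in \eqref{beta} gives \eqref{qk}. Hence $q_k|p_k|\le q$ and $r_k\ge\eta$. If $\gamma_k>0$, then
\[
G_k^2<h(x^{k-1},v^k)-h(x^k,v^k)\le Ls_{k-1}G_k.
\]
For one objective, $\gamma_k>0$ means $\ip{v^{k-1}}{v^k}<0$, so $G_{k-1}\le\Vert v^k-v^{k-1}\Vert\le Ls_{k-1}$.
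\end{proof}

\begin{remark}\label{scale}
Write $F(x)=(\varepsilon^2/L)\widetilde F(Lx/\varepsilon)$. Then $F$ satisfies Assumptions \ref{A1} and \ref{A2} with $(L,\Delta)$ if and only if $\widetilde F$ satisfies them with $(1,T)$, where $T=L\Delta/\varepsilon^2$. The iterations correspond through $x^k=\varepsilon\tilde x^k/L$, $v^k=\varepsilon\tilde v^k$, $d^k=\varepsilon\tilde d^k$ and $\alpha_k=\tilde\alpha_k/L$. The conjugate parameters, the numbers $\tau_k$, condition \eqref{W1} and the curvature conditions are unchanged. For Wolfe and exact steps we may therefore assume that $L=\varepsilon=1$ and $\Delta=T$.
\end{remark}

\section{Upper bounds for the modified PRP-type conjugate gradient method}

For a run of length $N\ge1$, let
\[
\mathcal R=\{0\le k\le N-1: q_k=0\},\qquad
\mathcal I=\{0\le k\le N-2: q_{k+1}>0\}.
\]
Steps in $\mathcal R$ are steepest descent steps, so $\nu_k=G_k$ for $k\in\mathcal R$. Steps in $\mathcal I$ are long by Proposition \ref{gate}. The two sets may overlap, but the shift $k\mapsto k+1$ maps $\mathcal I$ onto $\{0,\dots,N-1\}\setminus\mathcal R$. Hence
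\begin{equation}\label{count}
N=|\mathcal R|+|\mathcal I|.
\end{equation}

\begin{theorem}\label{upper}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\mu\ge2$ and $T=L\Delta/\varepsilon^2\ge1$, and put $E=T/(\rho(1-\sigma))$. The length $N$ of an $\varepsilon$-run satisfies:
\begin{enumerate}
\item[\rm(i)] $N\le2E/\eta^2$, for standard Wolfe steps and any cone $K$;
\item[\rm(ii)] $N\le7E\min\{\eta^{-5/6},(2T/\eta)^{1/2},6TE\}$, for standard Wolfe steps and one objective;
\item[\rm(iii)] $N\le\min\{5E/\eta,\,2\exp(4E)\}$, for strong Wolfe steps and any cone $K$;
\item[\rm(iv)] $N\le\min\{8E/\sqrt\eta,\,64E^2\}$, for strong Wolfe steps and one objective.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $L=\varepsilon=1$, so that $G_k\ge1$. Lemma \ref{general} and Proposition \ref{gate} give
\begin{equation}\label{facts}
\sum_{k<N}s_k\nu_k\le E,\qquad|\mathcal R|\le E,\qquad
t_k\le\sum_{j=0}^kq^j\le\min\Big\{k+1,\frac1\eta\Big\},
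\end{equation}
and $s_k\nu_k\ge r_k/t_k$ for $k\in\mathcal I$.

(i) Each $k\in\mathcal I$ has $s_k\nu_k\ge\eta^2$. Now use \eqref{count} and \eqref{facts}.

(ii) For $k\in\mathcal I$, put $\lambda_k=r_kG_k/t_k$ and $y_k=t_k+1$. Since $s_k\ge G_k$, we have $\sum_{\mathcal I}\lambda_k\le E$. Divide \eqref{ident} by $t_k+q_kt_{k-1}$, which lies in $[t_k,2y_k]$ by Lemma \ref{general}(i). This gives
\begin{equation}\label{key}
t_k-q_kt_{k-1}+\frac1{2G_k^2y_k}\le\frac{2r_k}{G_k^2t_k}\le2\lambda_k.
\end{equation}
If $k\in\mathcal I$ and $q_k>0$, then $k-1\in\mathcal I$. Therefore, for every $j\in\mathcal I$,
\[
\sum_{k\in\mathcal I,\,k\le j}(t_k-q_kt_{k-1})\ge t_j+\eta\sum_{k\in\mathcal I,\,k<j}t_k.
\]
Summing \eqref{key} now shows that $t_j\le2E$ for all $j\in\mathcal I$, and that
\[
\sum_{k\in\mathcal I}\Big(\eta t_k+\frac1{2G_k^2y_k}\Big)\le2E.
\]
Since also $\lambda_k\ge\eta G_k/t_k$, we obtain
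\[
\sum_{k\in\mathcal I}\Psi_k\le3E,\qquad\text{where}\quad
\Psi_k=\eta t_k+\frac1{2G_k^2y_k}+\frac{\eta G_k}{t_k}.
\]
Because $t_k+1/t_k\ge y_k/2$, the number $2\Psi_k$ is at least each of
\[
X=\eta y_k,\qquad Y=\frac1{G_k^2y_k},\qquad Z=\frac{\eta G_k}{y_k}.
\]
Hence it is at least each of their weighted geometric means. The descent lemma gives $G_k^2\le2(f_1(x^k)-\inf f_1)\le2T$, and we have $y_k\le3E$. Consequently
\[
X^{1/2}Y^{1/6}Z^{1/3}=\eta^{5/6},\qquad
X^{1/2}Y^{1/2}\ge\Big(\frac{\eta}{2T}\Big)^{1/2},\qquad Y\ge\frac1{6TE}.
\]
So $|\mathcal I|$ is at most $6E$ times the minimum in (ii). That minimum is at least $1$, and (ii) follows from \eqref{count}.

(iii) By Lemma \ref{general}(i) and \eqref{curv}, $r_{k+1}\ge1-\sigma r_k$, so $r_k+r_{k+1}\ge1$. Consider the pairs $\{2j,2j+1\}$ with $0\le j<P:=\lfloor N/2\rfloor$, and let $M_j\ge\max\{1,t_{2j},t_{2j+1}\}$. A pair contained in $\mathcal I$ contributes at least $1/M_j$ to $\sum_ks_k\nu_k$. By \eqref{count}, at most $|\mathcal R|$ pairs are not contained in $\mathcal I$. Hence
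\begin{equation}\label{pairs}
\sum_{j<P}\frac1{M_j}\le2E.
\end{equation}
If $\eta>0$, the choice $M_j=1/\eta$ gives $P\le2E/\eta$. The choice $M_j=2j+2$ gives $\log(P+1)\le4E$. Since $N\le2P+1$, this proves (iii).

(iv) For one objective, $r_k\le1+q\le2$. So \eqref{ident} gives $t_k^2\le3+q^2t_{k-1}^2$, and hence $t_k^2\le3M$ with $M=\min\{N,1/\eta\}$. By \eqref{pairs}, $N\le4E\sqrt{3M}+1\le8E\sqrt M$, which implies both bounds.
\end{proof}

For the Armijo strategy the dependence on $\mu$ disappears, because a step can be long only if its initial slope is steep.

\begin{theorem}\label{armijo}
Let Assumptions \ref{A1} and \ref{A2} hold. For any cone $K$ and any $\mu\ge2$, the length of an $\varepsilon$-run with Armijo steps satisfies
\[
N\le\frac{\Delta}{\rho\varepsilon^2}\Big(L^2+\max\Big\{1,\frac{L}{2\delta(1-\rho)}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Since $\alpha_k\le\tau_k$, we have $s_k\le\nu_k$. For $k\in\mathcal I$, this gives $s_k\nu_k\ge s_k^2\ge\varepsilon^2/L^2$.

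For $k\in\mathcal R$ we have $d^k=v^k$ and $\tau_k=1$. If $0<\alpha\le2(1-\rho)/L$ and $w\in C$, then
\[
\ip{w}{F(x^k+\alpha v^k)-F(x^k)}\le-\alpha G_k^2+\frac L2\alpha^2G_k^2\le-\rho\alpha G_k^2\ip{w}{e}.
\]
So every such $\alpha$ satisfies \eqref{W1}, and $s_k\nu_k=\alpha_kG_k^2\ge\varepsilon^2\min\{1,2\delta(1-\rho)/L\}$. Apply Lemma \ref{general}(iv) to each of the two sets and use \eqref{count}.
\end{proof}

\section{Lower bounds for the modified PRP-type conjugate gradient method}

We first prescribe the gradients at the iterates and then build objectives around them. This is a classical way to construct examples; see \cite{CGT,Powell84} and, in the vector case, \cite[Section 7]{LP26}.

By \emph{data} of length $N\le\infty$ we mean vectors $g_i^k\in\R^2$, indexed by $1\le i\le m$ and by the integers $0\le k\le N$. Put $h_k(d)=\max_i\ip{g_i^k}{d}$, and use $h_k$ in place of $h(x^k,\cdot)$ in all the formulas above. This defines $v^k,\gamma_k,\beta_k,d^k$ and all the quantities of Section 3 except $s_k$. In particular, the data alone decide whether the curvature conditions \eqref{curv} hold.

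\begin{lemma}\label{realize}
There is an absolute constant $\Lambda\ge1$ with the following property. Consider data with $G_k\ge1$ and $\Vert g_i^k\Vert\le R_k$ for all $i$ and $k$. Suppose that $r_k>0$ and $\ip{u_k}{z}\ge1/2$ for all $k<N$, where $z$ is a fixed unit vector. Let the numbers $s_k$ satisfy
\begin{equation}\label{budget}
s_k\ge\Lambda(R_k+R_{k+1}),\qquad \sum_{k<N}s_k\nu_k+\Lambda\sup_kR_k^2\le T,
\end{equation}
and put $x^0=0$ and $x^{k+1}=x^k+s_ku_k$. Then there is a $C^\infty$ problem on $\R^2$ with $m$ objectives which satisfies Assumptions \ref{A1} and \ref{A2} with $(L,\Delta)=(1,T)$, and for which
\[
\nabla f_i(x^k)=g_i^k,\qquad f_i(x^{k+1})=f_i(x^k)-s_k\nu_k.
\]
In particular, the points $x^k$ are generated by \eqref{cg} and \eqref{beta}, and \eqref{W1} holds for every $\rho\in(0,1)$.
\end{lemma}
\begin{proof}
Fix a $C^\infty$ function $\omega:\R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Fix a $C^\infty$ function $\chi:\R^2\to[0,1]$ equal to $1$ near the origin, with compact support in the open unit disc. Let $M_0\ge1$ bound $|\omega''|$ and the norm of the Hessian of $\chi(x)\ip{b}{x}$ for all unit vectors $b$. Put $\Lambda=6M_0$, $\xi_k=\ip{x^k}{z}$ and $\varrho_k=\Lambda R_k/2$, and define
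\[
f_i(x)=-\sum_{k<N}s_k\nu_k\,\omega\Big(\frac{\ip{x}{z}-\xi_k}{\xi_{k+1}-\xi_k}\Big)
+\sum_{k}\chi\Big(\frac{x-x^k}{\varrho_k}\Big)\ip{g_i^k}{x-x^k}.
\]
Since $R_k\ge G_k\ge1$, we have $\xi_{k+1}-\xi_k\ge s_k/2\ge\varrho_k+\varrho_{k+1}\ge\Lambda$. So both sums are locally finite, and the open discs with centres $x^k$ and radii $\varrho_k$ are disjoint. The stated values and gradients follow, and $f_i(x^0)=0$.

At any point, at most one term of each sum has a nonzero Hessian. Since $\nu_k\le R_k$, the norms of these Hessians are at most $4M_0\nu_k/s_k\le4M_0/\Lambda$ and $M_0R_k/\varrho_k=2M_0/\Lambda$, respectively. Hence $\Vert\nabla^2f_i\Vert\le1$. Finally, $f_i\ge-\sum_ks_k\nu_k-\sup_k\varrho_kR_k\ge-T$.
\end{proof}

In the rest of the paper we put
\[
T'=\frac{T}{100\Lambda}=\frac{L\Delta}{100\Lambda\varepsilon^2}.
\]
A run is said to \emph{exist in the plane} if it occurs on a $C^\infty$ problem on $\R^2$ that satisfies Assumptions \ref{A1} and \ref{A2}.

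\subsection*{Two objectives}
For one objective, \eqref{ident} limits $t_k$ to the order $\sqrt k$, and $t_k$ cannot grow at all while $r_k<1/2$. Lucambio P\'erez and Prudente \cite{LP26} pointed out that the vector Wolfe conditions give no comparable control of $\ip{v^k}{d^{k-1}}$. We use this freedom by letting one objective determine $v^k$ while the other determines the curvature condition.

\begin{theorem}\label{two}
Let $m\ge2$, $\mu\ge2$, $0<\rho<\sigma<1$ and $T'\ge32$. With $m$ objectives, there exist in the plane:
\begin{enumerate}
\item[\rm(i)] an $\varepsilon$-run with exact steps of length $\lfloor\min\{T'/\eta,\exp(T')\}\rfloor$;
\item[\rm(ii)] an $\varepsilon$-run with standard Wolfe steps, of length $\lfloor T'/\eta^2\rfloor$ if $\mu>2$ and of infinite length if $\mu=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $L=\varepsilon=1$. It suffices to treat $m=2$, since an objective can be repeated. Let $b_k=(1,0)^\top$ for even $k$ and $b_k=(0,1)^\top$ for odd $k$. Define positive numbers by
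\[
A_0=\tfrac45,\quad B_0=\tfrac35,\qquad A_k=1+qB_{k-1},\quad B_k=qA_{k-1}.
\]
Since $A_k-B_k=1-q(A_{k-1}-B_{k-1})$, we have $0\le A_k-B_k\le1$ for all $k$. Given numbers $\pi_k\in[0,1]$ for $k\ge1$, put
\[
a_k=\frac{\pi_k+B_{k-1}}{A_{k-1}}\in\Big(0,\frac94\Big],
\]
and consider the data
\[
g_1^0=-2b_0+b_1,\quad g_2^0=-A_0b_0-B_0b_1,\qquad
g_1^k=-b_k+a_kb_{k+1},\quad g_2^k=-b_k\quad(k\ge1).
\]
All these vectors have norm at most $3$. For every $k$, $g_2^k$ is a unit vector orthogonal to $g_1^k-g_2^k$. Hence $v^k=-g_2^k$ and $G_k=1$. Moreover, $\gamma_1=1$ and $\gamma_{k+1}=a_k>0$ for $k\ge1$.

We claim that $d^k=A_kb_k+B_kb_{k+1}$. This holds for $k=0$. If it holds for $k-1$, then, since $b_{k-1}=b_{k+1}$,
\[
p_k=\max\{a_kA_{k-1}-B_{k-1},\,-B_{k-1}\}=\pi_k.
\]
By \eqref{qk}, $\beta_k=q$, and so $d^k=b_k+qd^{k-1}=A_kb_k+B_kb_{k+1}$. It also follows that
\[
r_0=1,\qquad r_k=\min\{1-q\pi_k,\,1+qB_{k-1}\}=1-q\pi_k\quad(k\ge1).
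\]

The directions lie in the positive quadrant, so we may take $z=(1,1)^\top/\sqrt2$. Also $\sqrt2\,t_k\ge A_k+B_k\ge\sum_{j=0}^kq^j$. By Lemma \ref{geom},
\begin{equation}\label{nu2}
\nu_0=1,\qquad \nu_k\le\sqrt2\,(1-q\pi_k)\Big(\eta+\frac1{k+1}\Big)\quad(k\ge1).
\end{equation}
Take $R_k=3$ and $s_k=6\Lambda$. Then \eqref{budget} holds as soon as
\begin{equation}\label{enough}
\sum_{k<N}\nu_k\le1+3T'.
\end{equation}

For (i), let $\pi_k=0$. All steps are exact. By \eqref{nu2}, the sum in \eqref{enough} is at most $1+\sqrt2(\eta N+\log N)$, which is at most $1+3T'$ for the stated $N$.

For (ii) with $\eta>0$, let $\pi_k=1$. Then $r_k=\eta>0$ for $k\ge1$, and the standard curvature condition holds because $p_k\ge0$. The sum is at most $1+\sqrt2(\eta^2N+\eta\log N)$. Since $\eta^2N\le T'$ and $\eta\log N\le\eta\sqrt N\le T'$, we again get \eqref{enough}.

For (ii) with $\eta=0$, let $\pi_k=1-2^{-k}$. Then $r_k=2^{-k}>0$, and the infinite sum is at most $2$. In each case Lemma \ref{realize} completes the proof.
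\end{proof}

\begin{remark}
All steps in this construction have the same length. Once the first step is taken, the run is therefore reproduced by any line search that first tries the previous step length and accepts it when it is admissible. We do not claim that every line search produces it.
\end{remark}

\subsection*{One objective}
We now write $g^k$ for $g_1^k$. Start from a unit vector $g^0$, so that $t_0=r_0=1$. For $k\ge1$, choose numbers $G_k\ge1$ and $p_k\in[0,1]$ with $p_k<G_kt_{k-1}$ and $p_1>0$. Let $g^k$ be the unique vector in $\R^2$ with
\begin{equation}\label{zigzag}
\Vert g^k\Vert=G_k,\qquad\ip{g^k}{D_{k-1}}=p_k,\qquad(-1)^k\det(D_{k-1},g^k)>0.
\end{equation}

\begin{lemma}\label{planar}
For the data \eqref{zigzag} and $k\ge1$, we have $\gamma_k>0$, $q_k=q$, $r_k=1-qp_k$ and
\begin{equation}\label{trec}
t_k^2=q^2t_{k-1}^2+\frac{1-2qp_k}{G_k^2}.
\end{equation}
The polar angles of the vectors $D_k$ can be chosen so that $\theta_k=\theta_{k-1}+(-1)^{k-1}\varphi_k$, where $\varphi_k\in(0,\pi)$ and
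\begin{equation}\label{cot}
\cot\varphi_k=\frac{q\zeta_k-p_k}{\sqrt{\zeta_k-p_k^2}},\qquad\zeta_k=G_k^2t_{k-1}^2.
\end{equation}
For fixed $p_k$, the quotient in \eqref{cot} is increasing in $\zeta_k$ on $(2,\infty)$.
\end{lemma}
\begin{proof}
We use induction on $k$. Decomposing $g^{k-1}$ and $g^k$ along and across $D_{k-1}$ gives
\[
t_{k-1}^2\ip{g^{k-1}}{g^k}=-r_{k-1}p_k+\det(D_{k-1},g^{k-1})\det(D_{k-1},g^k).
\]
For $k=1$ the right-hand side is $-p_1<0$. For $k\ge2$, its first term is nonpositive. Its second term is negative, by \eqref{zigzag} and the identity $\det(D_{k-1},g^{k-1})=q\det(D_{k-2},g^{k-1})$. So $\gamma_k=-\ip{g^{k-1}}{g^k}>0$, and \eqref{qk} gives
\[
D_k=qD_{k-1}-g^k/G_k^2.
\]
The formulas for $r_k$ and $t_k$ follow. Those for the angles follow from
\[
G_k^2\ip{D_{k-1}}{D_k}=q\zeta_k-p_k,\qquad
G_k^2\det(D_{k-1},D_k)=(-1)^{k-1}\sqrt{\zeta_k-p_k^2}.
\]
The derivative of the quotient in \eqref{cot} has the sign of $q\zeta_k-2qp_k^2+p_k$, which is positive for $\zeta_k>2$.
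\end{proof}

The \emph{growth data} are given by \eqref{zigzag} with $G_k=1$ for all $k$, $0<p_1\le1/4$, and $p_k=0$ for $k\ge2$. They are a damped, zigzagging version of the slow behaviour of FR in the plane described by Powell \cite{Powell77}.

\begin{lemma}\label{growth}
If $\eta\le1/10$, the growth data satisfy $\theta_k-\theta_0\in[0,\pi/3]$, $3/4\le r_k\le1$ and
\[
t_k^2\le\min\{k+1,1/\eta\},\qquad t_k^{-2}\le2\eta+1/k\qquad(k\ge1).
\]
Consequently, $\sum_{k<N}\nu_k\le1+N\sqrt{2\eta}+2\sqrt N$.
\end{lemma}
\begin{proof}
By \eqref{trec}, $1\le t_1^2\le1+q^2$ and $t_k^2=1+q^2t_{k-1}^2$ for $k\ge2$. So $t_k$ is nondecreasing, and
\[
\sum_{j=0}^{k-1}q^{2j}\le t_k^2\le\sum_{j=0}^kq^{2j}.
\]
With Lemma \ref{geom} and $r_k=1-qp_k$, this gives the bounds on $t_k$, $r_k$ and $\sum_k\nu_k$. Next,
\[
\cot\frac\pi3<0.65\le\cot\varphi_1=\frac{q-p_1}{\sqrt{1-p_1^2}}\le\frac{q-p_1}{1-p_1}\le q,
\]
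and $\cot\varphi_k=qt_{k-1}$ for $k\ge2$. Hence $\pi/3\ge\varphi_1\ge\varphi_2\ge\cdots$, and the alternating sums $\theta_k-\theta_0$ lie in $[0,\pi/3]$.
\end{proof}

The growth data suffice for strong Wolfe steps. To reach the exponent $5/6$, we follow them with long blocks of overshooting steps. In such a block $r_k$ is small, so the objective hardly decreases. The gradients are large, so $t_k$ hardly decreases either. One exact step per block restores $t_k$.

\begin{theorem}\label{one}
There is an absolute constant $c>0$ with the following property. Let $\mu\ge2$, $0<\rho<\sigma<1$ and $T'\ge32$. With one objective, there exist in the plane:
\begin{enumerate}
\item[\rm(i)] an $\varepsilon$-run with strong Wolfe steps of length at least $cT\min\{\eta^{-1/2},T\}$;
\item[\rm(ii)] an $\varepsilon$-run with standard Wolfe steps of length at least
\[
cT\min\{\eta^{-5/6},(T/\eta)^{1/2},T^2\}.
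\]
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $L=\varepsilon=1$. We always apply Lemma \ref{realize} with $R_k=G_k$ and $s_k=\Lambda(G_k+G_{k+1})$. Then \eqref{budget} reads
\begin{equation}\label{cost}
\sum_{k<N}(G_k+G_{k+1})\nu_k+\max_kG_k^2\le100T'.
\end{equation}

Suppose first that $\eta>\eta_0:=24000^{-3}$. Let $g^k$ alternate between two unit vectors whose inner product is $\sigma$. Then $\gamma_k=p_k=-\sigma$, $\beta_k=0$ and $r_k=\nu_k=1$, so the strong curvature condition holds. The two directions make an acute angle, and we take $z$ on its bisector. Condition \eqref{cost} holds for $N=\lfloor T'\rfloor$. This proves (i) and (ii) in this case, since both minima are bounded by an absolute constant. From now on, $\eta\le\eta_0$.

(i) Take the growth data with $p_1=\sigma/4$, which satisfy the strong curvature condition. Let $z$ have polar angle $\theta_0+\pi/6$, and let $N=\lfloor\min\{T'/\sqrt\eta,T'^2\}\rfloor$. By Lemma \ref{growth}, $\sum_{k<N}\nu_k\le5T'$, so \eqref{cost} holds.

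(ii) \emph{Parameters.} Put $\ell_*=\min\{T',\eta^{-2/3}\}$, and let $\ell$ be the largest odd integer not exceeding $\ell_*$. Put
\[
J=\Big\lfloor\min\Big\{T'^2,\frac1{24\eta\ell_*}\Big\}\Big\rfloor,\qquad
p_*=1-\frac1{8\ell^{3/2}},\qquad r_*=1-qp_*.
\]
Since $1/(\eta\ell_*)\ge\eta^{-1/3}\ge24000$ and $\eta\le\ell^{-3/2}$, we have
\begin{equation}\label{params}
J\ge1000,\qquad\eta J\ell\le\frac1{24},\qquad0<r_*\le\min\Big\{\frac14,\frac2{\ell^{3/2}}\Big\}.
\end{equation}
Use the growth data with $p_1=1/4$ up to index $J$, and put $\bar t=t_J$. By Lemma \ref{growth}, $J/2\le\bar t^{\,2}\le2J$.

\emph{One cycle.} Starting from an index at which $t_k=\bar t$, continue \eqref{zigzag} for $\ell+2$ indices, with $(G_k,p_k)$ equal to
\[
(2,p_*)\ \text{once},\qquad(4\sqrt\ell,p_*)\ \ \ell\text{ times},\qquad(\bar G,0)\ \text{once}.
\]
The number $\bar G$ is chosen below. At each of the first $\ell+1$ indices, \eqref{trec} gives
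\[
t_{k-1}^2-t_k^2=(1-q^2)t_{k-1}^2+\frac{1-2r_*}{G_k^2}
\in\Big[\frac1{2G_k^2},\ 2\eta\bar t^{\,2}+\frac1{G_k^2}\Big].
\]
By \eqref{params}, $2\eta\bar t^{\,2}(\ell+2)\le12\eta J\ell\le1/2$. Hence $t_k$ decreases along these indices, and
\begin{equation}\label{tlow}
t_k^2\ge\bar t^{\,2}-1\ge\max\{400,J/4\}.
\end{equation}
In particular, each choice in \eqref{zigzag} is legitimate. The value $t_*$ reached after these $\ell+1$ indices satisfies
\[
\frac18\le\bar t^{\,2}-q^2t_*^2\le2\eta\bar t^{\,2}(\ell+2)+\frac14+\frac1{16}\le1.
\]
Put $\bar G=(\bar t^{\,2}-q^2t_*^2)^{-1/2}\in[1,3]$. By \eqref{trec}, the cycle ends with $t_k=\bar t$. We perform $\kappa=\lfloor T'\sqrt J\rfloor$ such cycles, so that $N=J+\kappa(\ell+2)$. All $r_k$ are positive and all $p_k$ are nonnegative, so the standard curvature condition holds.

\emph{Directions.} By \eqref{cot} and \eqref{tlow}, $\cot\varphi_k\ge20q-1/20>17$ in a cycle, so $\varphi_k<1/17$. The $\ell$ middle angles of a cycle are monotone, by the last assertion of Lemma \ref{planar}. Their alternating partial sums are therefore at most $1/17$ in absolute value. So within a cycle, $\theta_k$ moves at most $3/17$ from its starting value.

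All cycles have the same angles $\varphi_k$. Since $\ell+2$ is odd, consecutive cycles use these angles with opposite signs, and $\theta_k$ returns to $\theta_J$ after every second cycle. Hence $|\theta_k-\theta_J|\le6/17<\pi/6$ for $k\ge J$. Together with Lemma \ref{growth}, this gives $\ip{u_k}{z}\ge1/2$ for all $k$, where $z$ has polar angle $\theta_0+\pi/6$.

\emph{Decrease of the objective.} By Lemma \ref{growth} and $2\eta J\le1$, the steps $k<J$ contribute at most $8\sqrt J$ to the sum in \eqref{cost}. The first step of a cycle has $r_k=1$ and $G_k+G_{k+1}\le5$. The other $\ell+1$ steps have $r_k=r_*$ and $G_k+G_{k+1}\le8\sqrt\ell$. By \eqref{params} and \eqref{tlow}, a cycle contributes at most
\[
\frac2{\sqrt J}\Big(5+2\ell\cdot8\sqrt\ell\cdot\frac2{\ell^{3/2}}\Big)=\frac{74}{\sqrt J}.
\]
So the left-hand side of \eqref{cost} is at most $8\sqrt J+74\kappa/\sqrt J+16\ell\le98T'$, and Lemma \ref{realize} applies.

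\emph{Length.} For an absolute constant $c'>0$,
\[
N\ge\kappa\ell\ge c'T'\min\{\ell_*T',(\ell_*/\eta)^{1/2}\}.
\]
If $\ell_*=T'$, the last minimum is $\min\{T'^2,(T'/\eta)^{1/2}\}$. If $\ell_*=\eta^{-2/3}\le T'$, it is $\eta^{-5/6}$. This proves (ii).
\end{proof}

Theorems \ref{upper}, \ref{two} and \ref{one} together prove the table in the Introduction.

\subsection*{Armijo steps}
We finally show that a bound which is uniform in $\mu$ must contain the factor $L^2$ of Theorem \ref{armijo}.

\begin{theorem}\label{armijolow}
Let $\rho,\delta\in(0,1)$, $\Delta>0$ and $L\ge10\Lambda$, and define $\mu>2$ by $\eta=(3\Lambda/L)^2$. For all sufficiently small $\varepsilon$, with one objective, there exists in the plane an $\varepsilon$-run with Armijo steps of length
\[
N=\Big\lfloor\frac{L^2\Delta}{36\Lambda^2\varepsilon^2}\Big\rfloor.
\]
\end{theorem}
\begin{proof}
We have $\eta<1/10$. Take the growth data with $p_1=1/4$, and put $R_k=1$ and $s_k=L\nu_k$. By Lemma \ref{growth}, $s_k\ge\frac34L\sqrt\eta\ge2\Lambda$ and
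\[
\sum_{k<N}s_k\nu_k+\Lambda\le L(3+2\eta N+\log N).
\]
Since $2\eta N\le\Delta/(2\varepsilon^2)$, the right-hand side is at most $T=L\Delta/\varepsilon^2$ for small $\varepsilon$. Let $\widetilde F$ be the function given by Lemma \ref{realize}. Its stepsizes are $\tilde\alpha_k=L\nu_k/\Vert\tilde d^k\Vert=L\tau_k$. After the rescaling of Remark \ref{scale}, they become $\alpha_k=\tau_k$ and still satisfy \eqref{W1}. They are therefore the Armijo stepsizes.
\end{proof}

\section{Consequences for the FR and hybrid conjugate gradient methods}

The gap between one and two objectives also occurs for a classical parameter. Let
\[
\beta_k^H=\max\{0,\min\{\beta_k^{PRP},\beta_k^{FR}\}\}
\]
be the vector form of the hybrid of \cite{HS,TS}. In part (ii) below, the estimate of the cross term is that of \cite[Lemma 4.2]{LP26}. We obtain a single exponential by absorbing the additive term of the recursion into the product as well.

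\begin{theorem}\label{fr}
Consider \eqref{cg} with exact steps, on problems with $m$ objectives that satisfy Assumptions \ref{A1} and \ref{A2}. Let $T'\ge32$.
\begin{enumerate}
\item[\rm(i)] If $m\ge2$, there exists in the plane an $\varepsilon$-run of length $\lfloor\exp(T')\rfloor$ which is common to the FR, CD, DY and hybrid parameters.
\item[\rm(ii)] If $0\le\beta_k\le\beta_k^{FR}$ for all $k$, every $\varepsilon$-run has length at most $\exp(5mT/\rho)$.
\item[\rm(iii)] If $m=1$ and $0\le\beta_k\le\beta_k^H$ for all $k$, every $\varepsilon$-run has length at most $25T^2/\rho^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $L=\varepsilon=1$.

(i) Take the run of Theorem \ref{two}(i) with $\mu=2$. It has $\beta_k=1$, $\Vert v^k\Vert=1$, $h(x^k,d^k)=-1$, $h(x^k,d^{k-1})=0$ and $\gamma_k>0$. So the FR, CD and DY parameters equal $1$. Since $\beta_k^{PRP}=1+\gamma_k>1$, also $\beta_k^H=1$.

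(ii) Here $q_k\le1$, and Lemma \ref{general} gives $r_k\ge1$ and $s_k\ge\nu_k\ge1/t_k$. Put $\Delta_k=\sum_i(f_i(x^k)-f_i(x^{k+1}))$. Then $\sum_k\Delta_k\le mT$ and
\[
\Delta_k\ge\rho s_k/t_k\ge\rho/t_k^2.
\]
By Assumption \ref{A1}, for each $i$,
\[
-\ip{\nabla f_i(x^{k+1})}{u_k}\le\frac{\Delta_k}{s_k}+\frac{s_k}2\le\frac3{2\rho}\Delta_kt_k.
\]
The same bound holds for $\ip{v^{k+1}}{u_k}$, because $-v^{k+1}$ is a convex combination of the gradients. By \eqref{rec},
\[
t_{k+1}^2\le1+t_k^2+\frac3\rho\Delta_kt_k^2\le\Big(1+\frac4\rho\Delta_k\Big)t_k^2.
\]
Since $t_0\le1$, we get $t_k^2\le\exp(4mT/\rho)$. Hence
\[
N\le\frac1\rho\sum_{k<N}\Delta_kt_k^2\le\frac{mT}\rho\exp(4mT/\rho)\le\exp(5mT/\rho).
\]

(iii) By \eqref{ident}, $t_{k+1}^2\le1+q_{k+1}^2t_k^2$, so $t_k^2\le N$ for $k<N$. By \eqref{lip}, $\beta_{k+1}^{PRP}/\beta_{k+1}^{FR}\le s_k/G_{k+1}$, so $q_{k+1}\le s_k$. Let $\mathcal S$ be the set of $k\le N-2$ with $s_k<1/2$. Then
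\[
\frac34\sum_{k\in\mathcal S}t_k^2\le\sum_{k\le N-2}(1-q_{k+1}^2)t_k^2
\le\sum_{k\le N-2}(1+t_k^2-t_{k+1}^2)\le N.
\]
Also $\sum_kt_k^{-2}\le\sum_ks_k\nu_k\le T/\rho$. The Cauchy-Schwarz inequality gives $|\mathcal S|^2\le4NT/(3\rho)$. Every other $k\le N-2$ has $s_k\nu_k\ge1/(2\sqrt N)$, so there are at most $2\sqrt N\,T/\rho$ such indices. Therefore
\[
N\le1+\sqrt{4NT/(3\rho)}+2\sqrt N\,T/\rho\le5\sqrt N\,T/\rho.\qedhere
\]
\end{proof}

\section{Conclusion}

We have determined the worst-case iteration complexity of the modified PRP-type method of \cite{BCL} under the standard and strong Wolfe conditions, for objectives that are bounded below and have globally Lipschitz gradients. For each fixed $\mu>2$ the order is $\varepsilon^{-2}$. The constant blows up as $\mu$ approaches $2$, with an exponent that depends on the line search and on whether there is more than one objective. At $\mu=2$, with strong Wolfe steps and descent directions, a second objective raises the complexity from $\Theta(\varepsilon^{-4})$ to $\exp(\Theta(\varepsilon^{-2}))$. The Armijo strategy has no such blow-up.

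Our Wolfe examples use particular admissible stepsizes, and their iterates travel a distance that grows with the length of the run. We have not determined the worst case under a prescribed bound on the diameter of the level set, or for convex objectives.

\end{document}
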